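# The exact sample complexity of quantum metrology at high confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many copies of a quantum state are needed to estimate a parameter to within $\delta$, with failure probability at most $\varepsilon$, whatever its true value? For small $\delta$ and $\varepsilon$, the classical answer is $2\log(1/\varepsilon)/(\mathcal F\delta^2)$, where $\mathcal F$ is the Fisher information at the hardest point. We determine the quantum answer for every regular finite-dimensional model, of any rank and with any number of nuisance parameters. The Fisher information is replaced by a new quantity, the *confidence information*, which is defined by an obstacle problem involving only one copy of the state and its first derivatives. For a one-parameter model, it strictly exceeds the quantum Fisher information unless the state commutes with its derivative. It is not a quadratic form in that derivative, so no Riemannian quantum analogue of the Fisher information gives the answer. As a consequence, entangled measurements reduce the sample complexity at leading order, even for a single parameter.

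---

Quantum sensors are usually compared through the quantum Cramér-Rao bound [2, 3]. With $n$ copies of a state, a locally unbiased estimate of a scalar has variance at least $1/(n\mathcal F)$, where $\mathcal F$ is the quantum Fisher information. Measuring the copies one at a time attains this variance asymptotically. For the mean squared error, the scalar problem is therefore settled.

Many applications need an error bar that fails only with a very small probability $\varepsilon$. Treating the efficient estimate as Gaussian suggests that an error bar of half-width $\delta$ costs

$$
n\simeq\frac{2\log(1/\varepsilon)}{\mathcal F\,\delta^2}\tag{1}
$$

copies. Classically, this cannot be improved. In the quantum case, the measurement that minimizes the variance need not minimize the tails.

Meyer, Khatri, Stilck França, Eisert and Faist [1] made such guarantees the basis of *probably approximately correct* (PAC) metrology. They bounded the error rate by a Chernoff divergence and showed that this bound is tight for commuting states. They asked for an analogue of the Cramér-Rao bound with a matching protocol in the many-copy limit, and suggested that it might involve the Wigner-Yanase information. They also asked whether coherent measurements help, and how to treat nuisance parameters.

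In this work, we answer these questions in the limit of small tolerance and high confidence. The starting point is that an interval estimator with error $\varepsilon$ moves each purified state by at most $\sqrt\varepsilon$, in such a way that all well-separated states become orthogonal. A single displacement of each state has to serve a continuum of partners. We show that the existence of such displacements is governed by a maximum principle for holomorphic functions.

Earlier work gave bounds on both sides of the answer. Hayashi [4] showed that the pointwise large-deviation rate is governed by either the quantum Fisher information or the Bogoliubov-Kubo-Mori information, depending on the consistency condition imposed on the estimator. We impose no such condition and take the worst case over the parameter. Section S1 of the supplementary material discusses related work and the origin of our tools.

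Section I lists the results, and Section II sets up the problem. Section III states the main theorem. Sections IV and V draw its consequences for information measures and for entangled measurements. We close with open problems in Section VI and a discussion in Section VII.

## I. Overview of our main results

▷ *The exact sample complexity.*

Theorem 4 shows that Eq. (1) becomes exact when $\mathcal F$ is replaced by the confidence information $\mathcal J$ at the hardest point. The converse covers all collective measurements. No relation between $\delta$ and $\varepsilon$ is assumed as they tend to zero.

▷ *A criterion for the Cramér-Rao prediction.*

Theorem 6 bounds $\mathcal J/\mathcal F$ from both sides in terms of one number $r\in[0,1]$, and shows that $\mathcal J=\mathcal F$ exactly when $r=0$. For a one-parameter model, this means $[\rho,\dot\rho]=0$.

▷ *No metric gives the answer.*

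Corollary 7 shows that $\mathcal J$ is not a Riemannian metric on states. This excludes the whole family of monotone metrics [5], including the Wigner-Yanase information.

▷ *An advantage from entangled measurements.*

Corollary 8 separates collective measurements from all adaptive single-copy strategies. The separation already occurs for the phase of a dephased qubit.

## II. The estimation problem and its purification

We estimate a real function $g(\theta)$ from $n$ copies of a state $\rho(\theta)$ on $\mathbb C^d$. The one-parameter setting of Ref. [1] is the case $\theta=t$ and $g(t)=t$.

**Definition 1 (Regular model).** Let $\Theta\subset\mathbb R^p$ be the closure of a nonempty bounded open set. A model is *regular* if the following hold on a neighborhood of $\Theta$.

- The map $\rho$ is real-analytic and injective, and its partial derivatives are linearly independent.
- The rank of $\rho(\theta)$ is constant.
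- The function $g$ is continuously differentiable and $\nabla g\ne0$.

The optimal minimax error probability is

$$
\varepsilon_n(\delta):=\inf_Q\,\sup_{\theta\in\Theta}\,\Pr\nolimits_\theta\big[\,|\hat g-g(\theta)|>\delta\,\big],
$$

where $Q$ ranges over all measurements of $n$ copies with a real outcome $\hat g$. The sample complexity $n^*(\varepsilon,\delta)$ is the least $n$ with $\varepsilon_n(\delta)\le\varepsilon$.

Let $L_a$ be symmetric logarithmic derivatives, so that $\partial_a\rho=\frac12(L_a\rho+\rho L_a)$, and let $F_{ab}=\operatorname{Re}\operatorname{Tr}[\rho L_aL_b]$. The quantum Fisher information for $g$ and its associated observable are [6]

$$
\mathcal F:=\big(\nabla g^{\mathsf T}F^{-1}\nabla g\big)^{-1},\qquad L:=\mathcal F\sum_a(F^{-1}\nabla g)_aL_a .
$$

We regard purifications as $d\times d$ matrices with inner product $\langle A,B\rangle=\operatorname{Tr}[A^\dagger B]$. The matrices $\sqrt{\rho(\theta)}\,U$, with $U$ unitary and $\theta$ near $\Theta$, form an embedded real-analytic manifold $\mathcal M$. Indeed, $\mathcal M$ is the preimage of the model under $X\mapsto XX^\dagger$, which is a submersion from matrices of a fixed rank to positive matrices of that rank. We view $g$ as a function on $\mathcal M$.

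At $X=\sqrt{\rho(\theta)}$, the tangent space is $\mathbb R\,iX\oplus\mathcal T$, where

$$
\mathcal T:=\operatorname{span}_{\mathbb R}\big\{L_aX,\ iXK\ :\ 1\le a\le p,\ K=K^\dagger,\ \operatorname{Tr}[\rho K]=0\big\}.
$$

Every vector in $\mathcal T$ is orthogonal to $X$. The unit vector $Y_0:=LX/\sqrt{\mathcal F}$ points along the gradient of $g$:

$$
\mathrm dg(Y)=\frac{2}{\sqrt{\mathcal F}}\operatorname{Re}\langle Y_0,Y\rangle .\tag{2}
$$

Complete it to a basis $Y_0,\dots,Y_{m-1}$ of $\mathcal T$ that is orthonormal for $\operatorname{Re}\langle\cdot,\cdot\rangle$. We write $Y(s):=\sum_js_jY_j$ for $s\in\mathbb C^m$.

## III. The exact sample complexity

For $\zeta=x+iy\in\mathbb C^m$, define

$$
q(\zeta):=\min\big\{\|\xi\|^2:\ \xi\in\mathbb C^{d\times d},\ \langle\xi,Y_j\rangle=\zeta_j\text{ for all }j\big\},
$$

$$
h(x):=\sup_{s\in\mathbb R^m,\ s_0\ge1}\big(2s\cdot x-|s|^2\big)=|x|^2-(1-x_0)_+^2 .
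$$

We set $q(\zeta)=\infty$ if no such $\xi$ exists. Thus $q$ is determined by the Gram matrix $\langle Y_j,Y_k\rangle$. For $\kappa\ge0$, define the cost

$$
c_\kappa(\zeta):=\min\Big\{\,q(\zeta)+\tfrac\kappa2,\ \ q(\bar\zeta)+\tfrac\kappa2,\ \ h(x)+\kappa\,\Big\}.\tag{3}
$$

**Definition 2 (Jensen vector).** A random vector $\zeta\in\mathbb C^m$ with finite second moment is a *Jensen vector* if

$$
\log|f(0)|\le\mathbb E\log|f(\zeta)|\tag{4}
$$

for every holomorphic polynomial $f$.

One example is the image of a uniform point on the unit circle under a polynomial map that vanishes at zero. Another is Brownian motion in a complex line, started at zero and stopped on leaving a strip.

**Definition 3 (Confidence information).** The confidence information at $\theta$ is $\mathcal J:=\kappa^*\mathcal F$, where

$$
\kappa^*:=\sup\big\{\kappa:\ \mathbb E\,c_\kappa(\zeta)\le0\text{ for some Jensen vector }\zeta\big\}.
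$$

This definition involves only $\rho$, its first derivatives and $\nabla g$ at one point. A different completion of the basis rotates the coordinates and leaves $\kappa^*$ unchanged. Each Jensen vector certifies a lower bound on $\kappa^*$, and the choice $\zeta=0$ gives the Cramér-Rao value $1$. Upper bounds come from placing logarithms of moduli of holomorphic functions below the obstacle $c_\kappa$. Lemma S2 shows that there is no duality gap.

**Theorem 4 (Exact error exponent).** *For every regular model, as $\delta\to0$ and $n\delta^2\to\infty$,*

$$
-\log\varepsilon_n(\delta)=\big(\tfrac12+o(1)\big)\,n\delta^2\,\mathcal J_*,\qquad \mathcal J_*:=\inf_{\theta\in\Theta}\mathcal J(\theta).
$$

Achievability is proved in Section S4 of the supplementary material and the converse in Section S5. Since the limit is joint and $\varepsilon_n(\delta)$ is nonincreasing in $n$, we obtain the following.

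**Corollary 5 (Sample complexity and asymptotic rate).** *As $\delta\to0$ and $\varepsilon\to0$ in any manner,*

$$
n^*(\varepsilon,\delta)=(1+o(1))\,\frac{2\log(1/\varepsilon)}{\mathcal J_*\,\delta^2}.
$$

*Moreover, the upper and lower limits of $-\frac1n\log\varepsilon_n(\delta)$ as $n\to\infty$ both equal $\frac12\mathcal J_*\delta^2+o(\delta^2)$.*

The three branches of Eq. (3) have a simple origin. Suppose that displacements $e,e'$ of norm at most $\sqrt\varepsilon$ make two states $\psi,\psi'$ orthogonal. Then

$$
\langle\psi,\psi'\rangle=\langle e,\psi'\rangle+\langle\psi,e'\rangle-\langle e,e'\rangle .\tag{5}
$$

The first term has size $\sqrt\varepsilon$ and is holomorphic in $\psi'$. The second has the same size and is antiholomorphic in $\psi$. The third has no such structure, but its size is only $\varepsilon$. These terms give the two branches with $\kappa/2$ and the branch with $\kappa$.

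## IV. Relation to the quantum Fisher information

Let $r\in[0,1]$ be the distance from $iY_0$ to $\mathcal T$. The vector $iLX$ projects to $i[L,\rho]$ under $X\mapsto XX^\dagger$. Hence $r=0$ exactly when $i[L,\rho]$ is tangent to the model.

For a one-parameter model with $g(t)=t$, projecting $iY_0$ onto $\{iXK\}$ in an eigenbasis of $\rho$ gives

$$
r^2=\frac1{\mathcal F}\sum_{j,k:\ \lambda_j+\lambda_k>0}\frac{2|\dot\rho_{jk}|^2}{\lambda_j+\lambda_k}\left(\frac{\lambda_j-\lambda_k}{\lambda_j+\lambda_k}\right)^2,\tag{6}
$$

where the $\lambda_j$ are the eigenvalues of $\rho$. In this case, $r=0$ exactly when $[\rho,\dot\rho]=0$.

**Theorem 6 (Comparison with the Cramér-Rao prediction).** *At every point of a regular model,*

$$
1+\frac{r^4}{36}\ \le\ \frac{\mathcal J}{\mathcal F}\ \le\ 1+r^2 .
$$

*Furthermore, $\mathcal J/\mathcal F=1+o(r^2)$ as $r\to0$, uniformly over all models.*

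The proof is in Section S3 of the supplementary material.

The functions $\mathcal F$ and $r$ are continuous on $\Theta$. Therefore Eq. (1), evaluated at the smallest Fisher information, is correct if and only if $r$ vanishes at some minimizer of $\mathcal F$. This always holds when the model contains all infinitesimal unitary rotations of its states, as in tomography. It fails for every nontrivial one-parameter Hamiltonian evolution.

**Corollary 7 (The confidence information is not a metric).** *Already for one-parameter families of full-rank qubit states, $\mathcal J$ is not a quadratic form in $\dot\rho$.*

*Proof.* Take $\rho=\operatorname{diag}(\frac34,\frac14)$ and $\dot\rho=\sigma_z+s\sigma_x$. Equation (6) gives $r^2=O(s^2)$, so $\mathcal J-\mathcal F=o(s^2)$. A quadratic form with this property vanishes on the span of $\sigma_z$ and $\sigma_x$. However, Theorem 6 gives $\mathcal J-\mathcal F>0$ at $\dot\rho=\sigma_x$. ∎

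## V. The advantage of entangled measurements

An *adaptive single-copy strategy* measures each copy once, and may choose that measurement according to all earlier outcomes.

**Corollary 8 (Leading-order advantage).** *In a regular full-rank model, adaptive single-copy strategies need at least*

$$
(1-o(1))\,\frac{2\log(1/\varepsilon)}{\delta^2\min_\Theta\mathcal F}
$$

*copies as $\delta,\varepsilon\to0$. If $r>0$ at every minimizer of $\mathcal F$, collective measurements need fewer copies by a constant factor.*

The first statement is a minimax version of a bound of Hayashi [4], and we prove it in Section S6. The second then follows from Theorems 4 and 6.

As an example, consider Ramsey interferometry with visibility $0<V<1$,

$$
\rho(t)=\tfrac12\big(\mathbb I+V\cos t\,\sigma_x+V\sin t\,\sigma_y\big),
$$

on a closed interval shorter than $2\pi$. Here $\mathcal F=V^2$ and $r=V$. Single-copy strategies attain the optimal asymptotic variance. At high confidence, they nevertheless need at least $1+V^4/36$ times as many copies as the best collective measurement.

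## VI. Future directions

Definition 3 is a variational formula, and we have not evaluated it in closed form for noncommuting mixed states. The constants in Theorem 6 are not optimized.

**Open Problem 1 (Evaluation).** Compute $\kappa^*$ for the dephased qubit, and find the order of $\kappa^*-1$ as $r\to0$ in general.

Theorem 4 determines the fixed-tolerance rate only to leading order in $\delta$.

**Open Problem 2 (Finite tolerance).** Is the rate at fixed $\delta$ given by an obstacle problem on the curved manifold $\mathcal M$?

For channels, the purification manifold depends on the strategy.

**Open Problem 3 (Channels).** Determine the confidence information of a noisy channel under parallel and adaptive access.

## VII. Discussion

In classical statistics, one number controls both the variance of the best estimate and the length of the best confidence interval. In quantum statistics, these are different numbers. The variance depends on the real part of the inner product on the tangent space of purifications. The confidence interval also depends on the imaginary part, and this dependence is what the confidence information records.

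Our optimal measurement depends on the requested tolerance, and we make no claim that it is efficient to implement. Its existence shows that saturating the quantum Cramér-Rao bound does not make a readout optimal for PAC metrology.

## References

[1] J. J. Meyer, S. Khatri, D. Stilck França, J. Eisert and P. Faist, *Quantum metrology in the finite-sample regime*, arXiv:2307.06370. Numbering refers to the July 2023 version.

[2] C. W. Helstrom, Phys. Lett. A **25**, 101 (1967).

[3] S. L. Braunstein and C. M. Caves, Phys. Rev. Lett. **72**, 3439 (1994).

[4] M. Hayashi, *Two quantum analogues of Fisher information from a large deviation viewpoint of quantum estimation*, J. Phys. A **35**, 7689 (2002).

[5] D. Petz, *Monotone metrics on matrix spaces*, Linear Algebra Appl. **244**, 81 (1996).

[6] M. Tsang, F. Albarelli and A. Datta, *Quantum semiparametric estimation*, Phys. Rev. X **10**, 031023 (2020).

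[7] J. Kahn and M. Guţă, Commun. Math. Phys. **289**, 597 (2009).

[8] Y. Yang, G. Chiribella and M. Hayashi, *Attaining the ultimate precision limit in quantum state estimation*, arXiv:1802.07587.

[9] T. Sugiyama, *Precision-guaranteed quantum metrology*, arXiv:1407.8065.

[10] A. Grootveld, A. Maloney, J. Pollack and P. Wu, *The optimal rate function in covariant quantum state tomography*, arXiv:2606.16948.

[11] K. Li, Ann. Statist. **44**, 1661 (2016).

[12] H.-C. Cheng and P.-C. Liu, *Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics*, arXiv:2606.06246.

[13] M. Mosonyi, Z. Szilágyi and M. Weiner, IEEE Trans. Inf. Theory **68**, 1032 (2022).

[14] E. Tang, J. Wright and M. Zhandry, *Conjugate queries can help*, arXiv:2510.07622.

[15] F. Girardi, F. A. Mele and L. Lami, *Random purification channel made simple*, arXiv:2511.23451.

[16] S. Zhou, *Quantum metrology of mixed states via purification*, arXiv:2605.03975.

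[17] M. Nussbaum and A. Szkoła, Ann. Statist. **39**, 3211 (2011).

[18] T. W. Gamelin, *Uniform Algebras and Jensen Measures* (Cambridge University Press, 1978).

[19] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities* (Springer, 1995).

---

# Supplementary material

## S1. Relation to prior art

The closest works are Refs. [1] and [4]. The two-point fidelity bound of Ref. [1] corresponds to $\mathcal J_*\le2\min\mathcal F$, and its Chernoff bound leads to the Wigner-Yanase information. Its Corollary 15 gives the exact rate for commuting families. Our Theorem 4 supplies the matching many-copy bound requested after its Open Problem 2, in the high-confidence limit. It also determines the rate in its Open Problem 5 to leading order in $\delta$.

Hayashi [4] obtains the quantum Fisher information for a single strongly consistent sequence of estimators used at all tolerances. There is no conflict with Theorem 6, because our measurement depends on $\delta$.

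Quantum local asymptotic normality [7, 8] approximates a model with vanishing trace-norm error, which does not by itself control exponentially small probabilities. Finite-sample confidence intervals for a fixed measurement appear in Ref. [9], and rate functions for covariant tomography in Ref. [10]. For finitely many simple hypotheses, the error exponent is determined by pairs [11, 12]. For composite hypotheses, it need not be [13].

We use the following tools from other work.

- **Random purification** [14, 15]. For every $k$, there is a channel, independent of $\rho$, that maps $\rho^{\otimes k}$ to the Haar average of $(|\sqrt\rho\,U\rangle\langle\sqrt\rho\,U|)^{\otimes k}$. Zhou [16] used it to treat mixed-state metrology as pure-state metrology with nuisance parameters, for the mean squared error.
- **The Markov and Bernstein inequalities** [19]. Suppose a polynomial $P$ of degree $D$ satisfies $|P|\le1$ on $[-\beta,\beta]$. Then $|P'|\le D^2/\beta$ there, and $|P(v)|\le(1+2|v|/\beta)^D$ for all complex $v$.

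Localizing before measuring is standard [7, 8], and Gram-Schmidt measurements appear in Refs. [11, 17]. Lemma S2 is a noncompact version of Edwards' duality theorem for Jensen measures [18], which we prove in the form we need.

## S2. Jensen vectors and duality

**Lemma S1.** *Inequality (4) holds for every entire function with $|f(\zeta)|\le Ce^{C|\zeta|^2}$.*

*Proof.* By Cauchy's estimates, the Taylor polynomials $f_j$ satisfy

$$
|f_j(\zeta)|\le2\max_{|\lambda|=2}|f(\lambda\zeta)|\le2Ce^{4C|\zeta|^2}.
$$

Apply Eq. (4) to $f_j$ and use the reverse Fatou lemma. ∎

**Lemma S2 (Duality).** *Let $\kappa>\kappa^*$ and $\eta>0$. There are an integer $k\ge1$ and a polynomial $f$ with $f(0)=1$ such that*

$$
\tfrac2k\log|f(\zeta)|\le c_\kappa(\zeta)+\eta\,(1+|\zeta|^2)\qquad\text{for all }\zeta\in\mathbb C^m .
$$

*Proof.* The function $c:=c_\kappa+\frac\eta2|\zeta|^2$ is finite and lower semicontinuous. It grows quadratically, since $h(x)\ge2x_0-1$.

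For a polynomial $f$ with $f(0)=1$, let $\mathcal K_f$ be the set of probability measures $\mu$ with

$$
\int(c-\log|f|)\,\mathrm d\mu\le0 .
$$

The integrand is lower semicontinuous and tends to infinity at infinity, so $\mathcal K_f$ is weakly compact.

Suppose that some $\mu$ lies in every $\mathcal K_f$. Taking $f=1$ shows that $\mu$ has finite second moment and $\int c_\kappa\,\mathrm d\mu\le0$. Replacing $f$ by $f^j$ and letting $j\to\infty$ shows that $\int\log|f|\,\mathrm d\mu\ge0$. Thus $\mu$ is the law of a Jensen vector, which contradicts $\kappa>\kappa^*$.

By compactness, finitely many sets $\mathcal K_{f_1},\dots,\mathcal K_{f_l}$ have empty intersection. Consider the vectors $(c(\zeta)-\log|f_j(\zeta)|)_{j\le l}$ at points where no $f_j$ vanishes. Their convex hull misses $(-\infty,0]^l$. A separating hyperplane gives weights $\lambda_j\ge0$, summing to one, with

$$
\sum_j\lambda_j\log|f_j|\le c
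$$

at those points.

Increase each weight slightly to a positive rational $2k_j/k$. Since $\log|f_j|\le C(1+|\zeta|^2)$, we can make the added term at most $\frac\eta2(1+|\zeta|^2)$. Then $f=\prod_jf_j^{k_j}$ satisfies the claim, which holds trivially at its zeros. ∎

## S3. Proof of Theorem 6

Let $\omega=\sqrt{1-r^2}$. The real-orthogonal projection of $iY_0$ onto $\mathcal T$ has norm $\omega$ and is real-orthogonal to $Y_0$. Choose the basis so that this projection is $\omega Y_1$. Then $\langle Y_0,Y_1\rangle=i\omega$, and $\langle Y_0,Y_j\rangle=0$ for $j\ge2$.

### A. The lower bound

If $r=0$, take $\zeta=0$. Otherwise, put $a=r^2/6$ and $b=\frac12$. Let $z$ be the exit point of planar Brownian motion, started at zero, from the strip $-a<\operatorname{Re}z<b$. Its law has exponential tails, and

$$
\zeta=(z,\,i\omega z,\,0,\dots,0)
$$

is a Jensen vector by subharmonicity. The choice $\xi=\bar zY_0$ shows that $q(\zeta)\le|z|^2$.

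The identities $\mathbb E\operatorname{Re}z^j=0$ for $j=1,2,3$ determine what we need about the exit law.

- The right edge has probability $a/(a+b)$, and the conditional mean of $(\operatorname{Im}z)^2$ there is $b(b+2a)/3$.
- The left edge has probability $b/(a+b)$, and the conditional mean of $(\operatorname{Im}z)^2$ there is $a(a+2b)/3$.

Use the first branch of Eq. (3) on the right edge and the third branch on the left edge. This gives

$$
\begin{aligned}
(a+b)\,\mathbb Ec_\kappa&\le a\Big[b^2+\frac{b(b+2a)}3+\frac\kappa2\Big]+b\Big[-2a-1+\omega^2\,\frac{a(a+2b)}3+\kappa\Big]\\
&=\frac{1+a}2\Big[\kappa-1-\frac{r^2a}3+\frac{a^2}{1+a}\Big].
\end{aligned}
$$

The last expression is nonpositive for $\kappa=1+r^4/36$.

### B. The upper bound

Let $\Phi(\zeta)=\operatorname{Re}(2\zeta_0+\zeta_1^2)$. By Lemma S1, applied to $e^{2\zeta_0+\zeta_1^2}$, every Jensen vector satisfies $\mathbb E\Phi\ge0$.

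For the third branch, direct expansion gives

$$
h(x)+\kappa-\Phi\ \ge\ \kappa-1+y_1^2+(x_0-1)_+^2 .\tag{S1}
$$

For the first branch, write $Y_0=-i\omega Y_1+rY'$, where $Y'$ is a unit vector orthogonal to $Y_1$. If $\xi$ attains $q(\zeta)$, set $\tau=\langle\xi,Y'\rangle$. Then

$$
\zeta_0=-i\omega\zeta_1+r\tau,\qquad q(\zeta)\ge|\zeta_1|^2+|\tau|^2 .
$$

Completing squares gives

$$
q(\zeta)+\frac\kappa2-\Phi\ \ge\ \Delta+\frac{\kappa-1-r^2}2,\qquad \Delta:=2\Big(y_1-\frac\omega2\Big)^2+|\tau-r|^2 .\tag{S2}
$$

Since $\Phi(\bar\zeta)=\Phi(\zeta)$, the second branch follows by conjugation.

For $\kappa>1+r^2$, the cost $c_\kappa$ therefore exceeds $\Phi$ by at least a positive constant. Hence $\kappa^*\le1+r^2$. In particular, $\kappa^*\le2$.

### C. The limit of small $r$

Fix $M\ge2$ and assume $\omega\ge\frac12$. Put $\mu=4r^2/M$ and

$$
f(\zeta)=\Big[\cos M\zeta_1-\frac{\zeta_0\sin M\zeta_1}{\omega\,\zeta_1}\Big]\,\frac{e^{\zeta_0}-1}{\zeta_0}.
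$$

This function is entire, has real Taylor coefficients, and satisfies $f(0)=1$ and

$$
|f(\zeta)|\le5M\exp\big(M|y_1|+(x_0)_+\big).\tag{S3}
$$

Set $\kappa=1+\mu(1+\log5M)+5r^4$. We claim that $c_\kappa\ge\Phi+\mu\log|f|$ once $r$ is below a threshold depending only on $M$.

For the third branch, the claim follows from Eqs. (S1) and (S3), together with

$$
4r^2|y_1|\le y_1^2+4r^4,\qquad \mu(x_0-1)_+\le(x_0-1)_+^2+r^4 .
$$

For the first branch, Eq. (S2) reduces the claim to $\mu\log|f|\le\Delta-r^2/2$. There are two cases.

1. If $\Delta>r$, Eq. (S3) gives $\mu\log|f|\le Cr^2(1+\Delta)$. This suffices for small $r$.
2. If $\Delta\le r$, then $y_1\to\frac12$, $x_0\to\frac12$ and $\tau\to0$, uniformly as $r\to0$. The bracket in $f$ equals $e^{iM\zeta_1}-r\tau\sin(M\zeta_1)/(\omega\zeta_1)$. Thus $\log|f|\le-\frac M2+\frac12+o(1)\le-\frac M8$, and so $\mu\log|f|\le-r^2/2$.

The second branch again follows by conjugation.

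Lemma S1 now gives $\mathbb Ec_\kappa\ge0$ for every Jensen vector, and the expectation is positive for every larger $\kappa$. Therefore

$$
\frac{\kappa^*-1}{r^2}\le\frac{4(1+\log5M)}M+5r^2 .
$$

Letting $r\to0$ and then $M\to\infty$ completes the proof. ∎

## S4. Achievability in Theorem 4

### A. A measurement for coherent states

Fix a point of the model, and consider the bosonic Fock space over the complex span of the $Y_j$. Let $\mathsf e(\alpha)=\bigoplus_j\alpha^{\otimes j}/\sqrt{j!}$ be the exponential vector, so that $\langle\mathsf e(\alpha),\mathsf e(\alpha')\rangle=e^{\langle\alpha,\alpha'\rangle}$. Its normalization is the coherent state of amplitude $\alpha$.

For $N>0$ and $s\in\mathbb R^m$, let $D_s$ be the displacement by $\sqrt N\,Y(s)$. Write $\psi_0$ for the vacuum and $\psi_s=D_s\psi_0$.

**Lemma S3 (Almost orthogonal displacements).** *Let $0<\kappa<\kappa^*$ and $\gamma=e^{-N\kappa/2}$. There is a vector $\phi$ such that*

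$$
\|\phi-\psi_0\|^2\le2\gamma,\qquad|\langle\phi,D_s\phi\rangle|\le7\gamma\quad\text{whenever }|s_0|\ge1 .
$$

*Proof.* For a finitely supported complex function $z$ on $\{s_0\ge1\}$, define

$$
W(\zeta)=\sum_sz(s)\,e^{N(s\cdot\zeta-|s|^2/2)},
$$

$$
\|z\|_*=\max\Big\{\sqrt\gamma\,\Big\|\sum_sz(s)\psi_s\Big\|,\ \ \sqrt\gamma\,\Big\|\sum_s\overline{z(s)}\,\psi_{-s}\Big\|,\ \ \gamma\sum_s|z(s)|\Big\}.
$$

If $\xi$ attains $q(\zeta)$, then $W(\zeta)=\langle\mathsf e(\sqrt N\xi),\sum_sz(s)\psi_s\rangle$. Hence

$$
|W(\zeta)|\le e^{Nq(\zeta)/2}\Big\|\sum_sz(s)\psi_s\Big\| .
$$

The same argument applied to $\overline{W(\zeta)}$ gives the bound with $q(\bar\zeta)$ and the second norm. The definition of $h$ gives $|W(\zeta)|\le e^{Nh(x)/2}\sum_s|z(s)|$. Together, these three bounds say that

$$
|W(\zeta)|\le\|z\|_*\,e^{Nc_\kappa(\zeta)/2}.
$$

Some Jensen vector has $\mathbb Ec_\kappa\le0$. Lemma S1 therefore yields

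$$
\Big|\sum_sz(s)\langle\psi_0,\psi_s\rangle\Big|=|W(0)|\le\|z\|_* .
$$

By the Hahn-Banach theorem, this linear functional extends to the direct sum of Fock space, its conjugate and $\ell^1$, with the maximum norm above. So there are vectors $a,b$ of norm at most $\sqrt\gamma$ with

$$
\big|\langle\psi_0,\psi_s\rangle-\langle a,\psi_s\rangle-\langle\psi_{-s},b\rangle\big|\le\gamma\qquad(s_0\ge1).\tag{S4}
$$

It remains to merge $a$ and $b$ into one vector. In the state $\psi_s$, the quadrature along $Y_0$ is normal with mean $\sqrt Ns_0$ and variance $\frac14$. Let $E$ project onto its positive values. For $s_0\ge1$, the norms of $(\mathbb I-E)\psi_s$ and $E\psi_{-s}$ are at most $e^{-N}\le\sqrt\gamma$, where we used $\kappa\le2$.

Put $e=Ea+(\mathbb I-E)b$, so that $\|e\|^2\le2\gamma$. Replacing $a$ by $e$ in Eq. (S4) changes the expression by at most $2\gamma$, and the same holds for $b$. With $\phi=\psi_0-e$, we have

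$$
\langle\phi,D_s\phi\rangle=\langle\psi_0,\psi_s\rangle-\langle e,\psi_s\rangle-\langle\psi_{-s},e\rangle+\langle e,D_se\rangle ,
$$

whose modulus is at most $7\gamma$. The case $s_0\le-1$ follows by conjugation. ∎

**Lemma S4 (Robust interval measurement).** *Let $0<\kappa<\kappa^*$, $0<\beta<1$ and $K>0$. For all large $N$, there is a measurement with outcome $\hat u$ such that*

$$
\Pr\big[\,|\hat u-u_0|>\tfrac12+\beta\,\big]\le e^{-N(\kappa/2-C\beta)}
$$

*in every coherent state of amplitude $\sqrt N\,Y(u+v)$, where $u\in[-K,K]^m$, $v\in\mathbb C^m$ and $|v|_\infty\le\beta^2$. The constant $C$ depends only on $m$.*

*Proof.* **Construction on a grid.** Let $\Lambda=N^{-3}\mathbb Z^m\cap[-K-1,K+1]^m$, whose size is polynomial in $N$. For $u,u'\in\Lambda$, set

$$
R_{uu'}=\begin{cases}\langle D_u\phi,D_{u'}\phi\rangle&\text{if }|u_0-u_0'|\ge1,\\0&\text{otherwise.}\end{cases}
$$

By Lemma S3, the matrix $7|\Lambda|\gamma\,\mathbb I-R$ is positive semidefinite. It is thus the Gram matrix of vectors $\chi_u$ in an auxiliary space. The vectors $\phi_u=D_u\phi\oplus\chi_u$ are exactly orthogonal whenever $|u_0-u'_0|\ge1$, and

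$$
\|\phi_u-\psi_u\oplus0\|^2\le9|\Lambda|\gamma .
$$

Let $P_\tau$ project onto the span of the $\phi_u$ with $u_0\le\tau$. The jumps of this increasing family, completed by one additional outcome, define a projective measurement. On outcome $\tau$, report $\hat u=\tau+\frac12$.

The vector $\phi_u$ lies in the range of $P_{u_0}-P_{u_0-1}$. Hence, for $u\in\Lambda$, the state $\psi_u$ gives $|\hat u-u_0|>\frac12$ with probability at most $9|\Lambda|\gamma$.

**Extension off the grid.** Fix $u\in[-K,K]^m$, and let $\Pi$ project onto the outcomes with $|\hat u-u_0|>\frac12+\beta$. The function

$$
\Psi(v)=\Pi\big(D_u\,\mathsf e(\sqrt N\,Y(v))\oplus0\big)
$$

is entire. Exponential vectors have norm at least one, so the probability in the statement is at most $\|\Psi(v)\|^2$.

If $u+v\in\Lambda$ and $|v|_\infty\le\beta$, the first step gives

$$
\|\Psi(v)\|\le3\sqrt{|\Lambda|\gamma}\;e^{Nm\beta^2/2}.
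$$

On $|v|_\infty\le1$, the Taylor polynomial of $\Psi$ of degree $D=\lceil C'N\rceil$ approximates it within $e^{-N}\le\sqrt\gamma$, for a constant $C'$ depending only on $m$.

Apply the polynomial inequalities of Section S1 to the inner products of this polynomial with unit vectors, one coordinate at a time. Since $D^2N^{-3}\to0$, Markov's inequality bounds its maximum on $[-\beta,\beta]^m$ by twice its maximum on the grid. Bernstein's inequality extends the bound to complex $v$ with $|v|_\infty\le\beta^2$, at the cost of a factor $e^{2mD\beta}$. Absorbing the polynomial factors proves the lemma. ∎

### B. Reduction of the model to coherent states

Fix $0<J<\mathcal J_*$ and a small $\beta>0$. The protocol has three steps.

**Step 1: Prepare a coherent state.** Draw $k$ from a Poisson distribution of mean $(1-\beta)n$. Declare failure if $k>n$, which has probability $e^{-\Omega(n)}$. Otherwise, apply random purification to $k$ copies. Place the output in the $k$-particle sector of the Fock space over $\mathbb C^{d\times d}$.

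A Poisson mixture of tensor powers is a phase-averaged coherent state, and Haar measure is invariant under global phases. Apart from the failure event, we therefore hold a coherent state of amplitude $\sqrt{(1-\beta)n}\,X$, where $X=\sqrt{\rho(\theta)}\,U$ and $U$ is random. All bounds below are uniform in $\theta$ and $U$.

**Step 2: Localize.** A beam splitter produces a product of coherent states with amplitudes $\sqrt{\beta n}\,X$ and $\sqrt\nu\,X$, where $\nu=(1-2\beta)n$. Heterodyne detection of the first gives an estimate $\tilde X$ with

$$
\Pr\big[\|\tilde X-X\|>A\delta\big]\le2^{d^2}e^{-\beta nA^2\delta^2/2}.
$$

Choose the constant $A$ so that $\beta A^2\ge J$.

Let $X'=\sqrt{\rho(\theta')}\,U'$ be a measurably chosen nearest point to $\tilde X$ with $\theta'\in\Theta$. Displace the remaining state by $-\sqrt\nu X'$, and rotate its modes by right multiplication with $U'^\dagger$. Its amplitude becomes $\sqrt\nu\,\Delta$, where

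$$
\Delta=XU'^\dagger-\sqrt{\rho(\theta')} .
$$

This is a chord of $\mathcal M$. Outside the exceptional event, $\|\Delta\|\le2A\delta$.

**Step 3: Measure.** For a reference point $\theta_1\in\Theta$, take $\mathcal F$ and the $Y_j$ at $\theta_1$, and put

$$
\ell=\frac{\sqrt{\mathcal F}\,\delta}{1+4\beta},\qquad N=\nu\ell^2,\qquad u_j=\frac{\operatorname{Re}\langle Y_j,\Delta\rangle}{\ell}.
$$

The $u_j$ are bounded by a constant $K$. Short chords of an embedded manifold are nearly tangent. Using Eq. (2), we find that, as $\theta'\to\theta_1$ and $\delta\to0$,

$$
\Delta/\ell\in Y(u)+\mathbb R\,i\sqrt{\rho(\theta_1)}+o(1),\qquad g(\theta)-g(\theta')=\frac{2\ell}{\sqrt{\mathcal F}}\,\big(u_0+o(1)\big).
$$

Discard the modes orthogonal to all the $Y_j$. For $\theta'$ in a neighborhood of $\theta_1$ and for small $\delta$, the remaining state has the form required by Lemma S4, and the last $o(1)$ is at most $\beta$ in modulus.

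Apply that lemma with $\kappa=J/\mathcal F$, and report

$$
\hat g=g(\theta')+2\ell\hat u/\sqrt{\mathcal F}.
$$

Whenever $|\hat u-u_0|\le\frac12+\beta$, we have $|\hat g-g(\theta)|\le\delta$.

Finitely many such neighborhoods cover $\Theta$, and the protocol uses one that contains $\theta'$. Since $\mathcal F$ is bounded on $\Theta$, adding the three failure probabilities gives

$$
\varepsilon_n(\delta)\le\exp\big(-n\delta^2\,[\,J/2-O(\beta)-o(1)\,]\big).
$$

Letting $\beta\to0$ and $J\to\mathcal J_*$ proves achievability. ∎

## S5. The converse in Theorem 4

Fix $\theta\in\Theta$, $\kappa>\kappa^*(\theta)$ and $0<\beta<\frac14$, and put $\sigma=1-\beta$. We first build a test function from Lemma S2, and then integrate Eq. (5) against it.

### A. The test function

Choose $M$ with $\beta M^2/2\ge\kappa+4$. Then choose $0<\eta\le\beta/6$ with $\beta^2/(3\eta)\ge M^2+\kappa+4$. Take $f$ and $k$ from Lemma S2. For $N$ a multiple of $k$, define

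$$
W(\zeta)=f(\zeta)^{N/k}\,e^{N\eta\,\zeta\cdot\zeta},
$$

where the dot product is bilinear. Then $W(0)=1$ and

$$
\tfrac2N\log|W(\zeta)|\le c_\kappa(\zeta)+\eta\,(1+3|x|^2-|y|^2).\tag{S5}
$$

By Fourier inversion, $W(\zeta)=\int w(s)e^{Ns\cdot\zeta}\,\mathrm ds$, where

$$
w(s)=\Big(\frac N{2\pi}\Big)^m\int W(x+iy)\,e^{-Ns\cdot(x+iy)}\,\mathrm dy .
$$

By Cauchy's theorem, this expression does not depend on $x$.

Use the third branch of $c_\kappa$ in Eq. (S5), first with $x=s/(1+3\eta)$ and then with $x=\big(-(1-s_0)_+/(3\eta),0,\dots,0\big)$. Uniformly in $s$, this gives

$$
\tfrac2N\log|w(s)|\le\kappa+\eta+o(1)-\max\Big\{\big(1-\tfrac\beta2\big)|s|^2,\ \frac{(1-s_0)_+^2}{3\eta}\Big\}.
$$

Let $S=\{s:\ |s|\le M,\ s_0\ge1-\beta\}$. By our choice of constants, for large $N$,

$$
\int_S|w|\,e^{\sigma N|s|^2/2}\,\mathrm ds\le e^{N(\kappa+\beta)/2},\qquad\int_{S^c}|w|\,e^{\sigma N|s|^2/2}\,\mathrm ds\le e^{-N}.\tag{S6}
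$$

Put $W_S(\zeta)=\int_Sw(s)e^{Ns\cdot\zeta}\,\mathrm ds$. The second bound implies

$$
|W_S(\zeta)-W(\zeta)|\le e^{-N+N|x|^2/(2\sigma)}.\tag{S7}
$$

In particular, $W_S(0)\to1$.

The next lemma lets us use this test function on the curved manifold $\mathcal M$.

**Lemma S5 (Stability).** *Let $\varphi_N$ be holomorphic functions that tend to zero uniformly on every fixed polydisc in $\mathbb C^m$. If $\min\{q(\zeta),q(\bar\zeta)\}\le b$, then*

$$
\Big|\int_Sw(s)\,e^{N(s\cdot\zeta+\varphi_N(s))}\,\mathrm ds\Big|^2\le\exp\Big(N\Big[\frac{\kappa+\beta}2+\frac b\sigma+o(1)\Big]\Big).
$$

*The bound is uniform for bounded $b$, and over families of functions $\varphi_N$ that converge uniformly.*

*Proof.* Bessel's inequality gives $|x|^2,|y|^2\le b$. Since $1+3\eta\le1/\sigma$, Eq. (S5) yields

$$
\tfrac2N\log|W(\zeta)|\le\kappa/2+\eta+b/\sigma .
$$

The function $|W|^{2/N}$ is continuous and independent of $N$. By compactness and Eq. (S7), there is therefore a fixed $\varrho>0$ such that, for large $N$,

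$$
|W_S|\le\Xi:=\exp\Big(\frac N2\Big[\frac{\kappa+\beta}2+\frac b\sigma\Big]\Big)
$$

on the polydisc of radius $\varrho$ around $\zeta$.

Expand $e^{N\varphi_N(s)}=\sum_\alpha a_\alpha s^\alpha$. For every fixed $P$, Cauchy's estimates give $|a_\alpha|\le e^{o(N)}P^{-|\alpha|}$. The coefficient $a_\alpha$ multiplies

$$
\int_Sw(s)\,s^\alpha e^{Ns\cdot\zeta}\,\mathrm ds=N^{-|\alpha|}\,\partial^\alpha W_S(\zeta).
$$

If $|\alpha|\le N$, this is at most $\varrho^{-|\alpha|}\,\Xi$ in modulus, because $\alpha!\le N^{|\alpha|}$. If $|\alpha|>N$, Eq. (S6) bounds it by $M^{|\alpha|}e^{CN}\le(Me^C)^{|\alpha|}$, for a constant $C>0$.

Take $P\ge2\max\{1/\varrho,\,Me^C\}$. Since $\Xi\ge1$, the series sums to at most $e^{o(N)}\Xi$. ∎

### B. Applying the test function to an estimator

Consider any sequence with $\delta\to0$ and $n\delta^2\to\infty$, and estimators with worst-case error $\varepsilon$. Choose

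$$
\ell=(1+o(1))\,\frac{\sqrt{\mathcal F}\,\delta}{1-2\beta}
$$

so that $N:=n\ell^2/\sigma$ is a multiple of $k$.

Let $u\mapsto X(u)\in\mathcal M$ be an analytic map near $0\in\mathbb R^m$, with $X(0)=\sqrt{\rho(\theta)}$ and $\partial_jX(0)=Y_j$. Its projection to the parameter space is a submersion, and $\Theta$ is the closure of its interior. We can therefore choose centers $u^{(n)}\to0$ and radii $B\to\infty$, with $B\le N$ and $\ell B\to0$, such that all the points

$$
X_v:=X(u^{(n)}+\ell v),\qquad|v|\le2B,
$$

have their parameters in $\Theta$.

Define $Z_v(s)$ by

$$
\frac{X_{v+s}}{\langle X_v,X_{v+s}\rangle}=X_v+\ell Z_v(s).
$$

Then $Z_v(s)$ is orthogonal to $X_v$. By analyticity, it extends holomorphically in $s$ and converges to $Y(s)$ on every fixed polydisc, uniformly in $v$.

Dilate the estimator to a projective measurement. Let $\psi_v$ be the image of $X_v^{\otimes n}$ in the dilation, and let $e_v$ be its component on the outcomes with $|\hat g-g(X_v)|>\delta$. Thus $\|e_v\|^2\le\varepsilon$.

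For $|v|\le B$ and $s\in S$, Eq. (2) gives

$$
g(X_{v+s})-g(X_v)=\frac{2\ell}{\sqrt{\mathcal F}}\,\big(s_0+o(1)\big)>2\delta .
$$

The vectors $\psi_v-e_v$ and $\psi_{v+s}-e_{v+s}$ are therefore orthogonal. Dividing Eq. (5) by the overlap gives

$$
1=\frac{\langle e_v,\psi_{v+s}\rangle}{\langle\psi_v,\psi_{v+s}\rangle}+\frac{\langle\psi_v,e_{v+s}\rangle}{\langle\psi_v,\psi_{v+s}\rangle}-\frac{\langle e_v,e_{v+s}\rangle}{\langle\psi_v,\psi_{v+s}\rangle}.\tag{S8}
$$

Integrate this identity against $w(s)\chi(v)$ over $s\in S$ and $|v|\le B$, where

$$
\chi(v)=\exp\big(-N|v|^2/B^{3/2}\big).
$$

The left side becomes $W_S(0)\int_{|v|\le B}\chi$, which has modulus $e^{o(N)}$. The volumes of the integration domains are also at most $e^{o(N)}$. We bound the three terms on the right in turn.

**The first term.** For fixed $v$, the integral over $s$ is at most $\sqrt\varepsilon$ times the norm of $\int_Sw(s)(X_v+\ell Z_v(s))^{\otimes n}\,\mathrm ds$. Using $\binom nj\le n^j/j!$, the square of this norm satisfies

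$$
\begin{aligned}
\sum_j\binom nj\ell^{2j}\Big\|\int_Sw\,Z_v^{\otimes j}\,\mathrm ds\Big\|^2
&\le\sum_j\frac{(\sigma N)^j}{j!}\Big\|\int_Sw\,Z_v^{\otimes j}\,\mathrm ds\Big\|^2\\
&=\Big(\frac N{\pi\sigma}\Big)^{d^2}\int_{\mathbb C^{d\times d}}\Big|\int_Sw(s)\,e^{N\langle\xi,Z_v(s)\rangle}\,\mathrm ds\Big|^2e^{-N\|\xi\|^2/\sigma}\,\mathrm d\xi .
\end{aligned}
$$

We have $\|Z_v\|\le2M$ on $S$. By Eq. (S6), the region outside a sufficiently large fixed ball in $\xi$ therefore contributes $o(1)$.

Inside that ball, apply Lemma S5 with

$$
\zeta_j=\langle\xi,Y_j\rangle,\qquad b=\|\xi\|^2,\qquad\varphi_N(s)=\langle\xi,Z_v(s)-Y(s)\rangle .
$$

The Gaussian integral is then at most $e^{N(\kappa+\beta)/2+o(N)}$. With

$$
\mathcal E:=\varepsilon\,e^{N(\kappa+\beta)/2},
$$

the first term contributes at most $e^{o(N)}\sqrt{\mathcal E}$.

**The third term.** For $s\in S$,

$$
|\langle\psi_v,\psi_{v+s}\rangle|^{-1}=\big(1+\ell^2\|Z_v(s)\|^2\big)^{n/2}\le e^{\sigma N|s|^2/2+o(N)}.\tag{S9}
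$$

By Eq. (S6), this term contributes at most $e^{o(N)}\mathcal E$.

**The second term.** Change variables to $v'=v+s$ and hold $v'$ fixed.

If $|v'|>B-M$, then $\chi(v'-s)\le e^{-N\sqrt B/2}$ on $S$. By Eqs. (S6) and (S9), this region contributes at most $e^{-N}$ for large $N$.

If $|v'|\le B-M$, the integral runs over all of $S$. The second term of Eq. (S8) is the complex conjugate of

$$
\langle e_{v'},\psi_{v'-s}\rangle\big/\langle\psi_{v'},\psi_{v'-s}\rangle .
$$

Moreover, $\chi(v'-s)=\chi(v')\exp\big(N(2v'\cdot s-s\cdot s)/B^{3/2}\big)$. The argument for the first term therefore applies, with

$$
\zeta_j=-\overline{\langle\xi,Y_j\rangle},\qquad\varphi_N(s)=\overline{\langle\xi,\,Z_{v'}(-\bar s)+Y(\bar s)\rangle}+\frac{2v'\cdot s-s\cdot s}{B^{3/2}} .
$$

Indeed, $q(\bar\zeta)\le\|\xi\|^2$, and $\varphi_N$ is holomorphic and tends to zero on every fixed polydisc. This region contributes at most $e^{o(N)}\sqrt{\mathcal E}$.

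**Conclusion.** Combining the three estimates gives

$$
e^{-o(N)}\le2\sqrt{\mathcal E}+\mathcal E ,
$$

and hence $\mathcal E\ge e^{-o(N)}$. In terms of the original variables,

$$
-\log\varepsilon\le\Big(\frac{\kappa+\beta}2+o(1)\Big)\frac{n\,\mathcal F\,\delta^2}{(1-\beta)(1-2\beta)^2}.
$$

Let $\beta\to0$ and $\kappa\to\kappa^*(\theta)$, and take the infimum over $\theta\in\Theta$. This proves the converse and completes the proof of Theorem 4. ∎

## S6. Adaptive single-copy strategies

We prove the first statement of Corollary 8.

Fix an interior point $\theta$ and $\beta>0$. Let $v=\mathcal FF^{-1}\nabla g$. Along $v$, the function $g$ has derivative one and the quantum Fisher information is $\mathcal F$. Put $\delta'=(1+\beta)\delta$.

Under $\theta$, one of the events $\{\hat g\ge g(\theta)\}$ and $\{\hat g\le g(\theta)\}$ has probability at least $\frac12$. Suppose it is the first, the other case being symmetric. For small $\delta$, this event is an error under $\theta'=\theta-\delta'v$.

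Because $\rho(\theta)$ has full rank, the likelihood ratio of any single-copy outcome is $1+O(\delta)$, uniformly over measurements. The classical Fisher information of any measurement is at most the quantum Fisher information [3]. Expanding the logarithm shows that, conditionally on the past, each increment of $\log(\mathrm dP_\theta/\mathrm dP_{\theta'})$ has the following properties under $\theta$:

- its mean is at most $\mathcal F\delta'^2/2+O(\delta^3)$;
- its variance is $O(\delta^2)$.

By Chebyshev's inequality for the centered martingale, the total log-likelihood ratio is at most

$$
T:=\tfrac12n\mathcal F\delta'^2+O\big(n\delta^3+\sqrt n\,\delta\big)
$$

with probability at least $\frac34$. The intersection of this event with $\{\hat g\ge g(\theta)\}$ has probability at least $\frac14$ under $\theta$. It therefore has probability at least $\frac14e^{-T}$ under $\theta'$.

Thus $\varepsilon\ge\frac14e^{-T}$. Letting $\beta\to0$, and letting $\theta$ approach a minimizer of $\mathcal F$, gives the claim. ∎
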